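\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}

\title[Abnormal geodesics and the value function]{Abnormal geodesics and singularities of the time minimal value function in strongly convex navigation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{49K15, 49L99, 53C60, 58K50}
\keywords{Zermelo navigation, abnormal geodesics, conjugate points, time minimal synthesis, regularity of the value function}

\begin{document}

\begin{abstract}
We study smooth complete navigation problems with strongly convex sets of velocities. On a surface, we prove that the time minimal value function is discontinuous at an accessible point, other than the initial one, exactly when the current is strong at both points and every minimizer between them is abnormal. Otherwise it is locally Lipschitz or has pointwise H\"older exponent exactly $1/2$ or $1/3$. In any dimension, it is discontinuous at every interior point of every abnormal minimizer issued from the strong current domain. We also determine the small time synthesis in any dimension, without genericity assumptions.
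\end{abstract}

\maketitle

\section*{Introduction}

Let a ship move on a manifold $M$ of dimension $n\ge2$ according to $\dot q\in U(q)$, where $U(q)$ is a smooth strongly convex body of velocities, and let $T(q)$ be the least time needed to reach $q$ from a given point $q_0$. By the Maximum Principle \cite{AS}, the quickest paths are geodesics, that is, projections of the flow of
\[
H(q,p)=\max_{v\in U(q)}p\cdot v .
\]
They are hyperbolic if $H>0$ and abnormal if $H=0$. In the problem of Zermelo \cite{Z}, $U(q)$ is the unit ball of a Riemannian metric $g$ translated by a current $F_0$. The current is weak, moderate or strong according as $\|F_0\|_g$ is less than, equal to or greater than $1$.

Carath\'eodory \cite{C} observed, for a linear current in the plane, that an abnormal geodesic has a cusp where the current is moderate and that $T$ is discontinuous. The generic singularities of such limit curves in the plane were classified by Davydov \cite{D}. Conjugate points of regular abnormal arcs were studied by Bonnard and Kupka \cite{BK}. Problems of revolution are treated in \cite{BCGW,BCW}; in \cite{BCGW} the synthesis of Carath\'eodory's example is computed and its cusp is interpreted as a conjugate point.

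Our starting point is the theorem of Bonnard, Rouot and Wembe \cite[Theorem 2.4]{BRW}. It concerns a Riemannian Zermelo problem on a surface, near a semicubical cusp $q_1$ of an abnormal geodesic. It provides a point $q_0$ of this geodesic, close to $q_1$, with three properties: the arc from $q_0$ to $q_1$ is optimal, the neighbouring self-intersecting geodesics are optimal until they meet it, and $T$ is discontinuous at its points other than $q_1$.

The objective of this article is to replace this local statement by a description of the singularities of $T$. Under the smoothness, convexity and completeness assumptions (A1)--(A2) below, we prove the following.

\begin{itemize}
\item \emph{On a surface}, every accessible point $q\neq q_0$ is classified. The function $T$ is discontinuous at $q$ if and only if the current is strong at $q_0$ and at $q$ and all minimizers are abnormal. In the other cases $T$ is Lipschitz near $q$, or has exponent exactly $1/2$ or $1/3$ at $q$, and we say which (Theorem \ref{thm:class} and Corollary \ref{cor}).
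\item \emph{In any dimension}, if the current is strong at $q_0$, then $T$ jumps at each interior point of each abnormal minimizer, whatever its length and whether or not it has a cusp. We give a smooth normal form of $T$ there. We give another at a terminal cusp when the minimizer is unique and not focal (Theorem \ref{thm:long}).
\item \emph{In any dimension and in small time}, uniformly for $q_0$ in a compact set, two distinct points are joined by at most three geodesics, and we determine when each geodesic stops being optimal (Proposition \ref{prop:three} and Theorem \ref{thm:synth}). Nothing is assumed about the set where the current is moderate. The theorem of \cite{BRW} is a special case (Remark \ref{rem:BRW}).
\end{itemize}

For $n\ge3$ the classification leaves out some conjugate endpoints. We show by examples that the planar criterion and the planar list of exponents both fail at such points.

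We read arrival times as the intersections of a line $\R\times\{q\}$ with a wavefront in $\R\times M$. This is the spacetime point of view of Caponio, Javaloyes and S\'anchez \cite{CJS}, who proved continuity off the diagonal for Riemannian data when the current is nowhere strong; see \cite{JS} for examples of discontinuity in strong current. Lipschitz regularity in the absence of abnormal minimizers is a classical principle \cite{CR}. Non-Lipschitz points have been related to abnormal trajectories for other classes of systems in \cite{CNN,ACS}.

Section \ref{sec:gen} collects standard facts about wavefronts. Section \ref{sec:long} deals with abnormal minimizers of arbitrary length, and Section \ref{sec:small} with the small time synthesis. Section \ref{sec:reg} contains the classification and two case studies.

\section{General concepts and results for navigation problems}\label{sec:gen}

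\subsection{Notations and concepts}

Smooth means $C^\infty$, and $|\cdot|$ is the Euclidean norm of a chart. The sets $U(q)\subset T_qM$ are compact and convex. A trajectory is an absolutely continuous solution of $\dot q\in U(q)$. We assume throughout:
\begin{enumerate}
\item[(A1)] $H$ is smooth for $p\ne0$, and the kernel of the nonnegative form $H_{pp}$ is $\R p$.
\item[(A2)] Trajectories of bounded duration starting in a compact set remain in a compact set.
\end{enumerate}
By (A1), $\partial U(q)$ is smooth with positive curvature, and $p\mapsto H_p(q,p)$ maps the sphere of directions diffeomorphically onto it. Zermelo's Hamiltonian $p\cdot F_0+\|p\|_g$ satisfies (A1). Assumption (A2) plays no role in statements about small times. These therefore apply also to the \emph{reversed system} $\dot q\in-U(q)$.

A point $q$ is \emph{weak}, \emph{moderate} or \emph{strong} if $0$ is in the interior of, on the boundary of, or outside $U(q)$. Let $A(q_0,t)$ be the set of points reached from $q_0$ at time exactly $t\geq0$, and let
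\[
\cA=\{(t,q):q\in A(q_0,t)\},\qquad T(q)=T(q_0,q)=\inf\{t:(t,q)\in\cA\}\in[0,+\infty].
\]
By Filippov's theorem $\cA$ is closed. Thus $T$ is lower semicontinuous and each accessible point is reached by a minimizer.

\subsection{Maximum Principle}

An \emph{extremal} is an integral curve $(\sigma,p)$, $p\neq0$, of $\vec H=(H_p,-H_q)$, and $\sigma$ is a \emph{geodesic}. The geodesic determines $p$ up to a positive factor. It is hyperbolic, abnormal or elliptic if the constant $H=p\cdot\dot\sigma$ is positive, zero or negative.

Locally, the convex combinations of two vectors $H_p(q,p)$, $H_p(q,p')$ parameterize the inclusion as a smooth control system. The geometric Maximum Principle with free time \cite[Chapter 12]{AS}, applied after adding the equation $\dot t=1$, then gives the following: \emph{if $t>0$ and $(t,q)\in\partial\cA$, every trajectory reaching $q$ at time $t$ is a geodesic}. Moreover, minimizers are geodesics with $H\ge0$.

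An abnormal geodesic contains no weak point, and its velocity vanishes exactly at the moderate points. Exactly one abnormal geodesic starts from a moderate point.

\begin{lemma}\label{lem:cusp}
Let $(\sigma,p)$ be an extremal with $\dot\sigma(t_1)=0$. If $\dot p(t_1)\in\R p(t_1)$, then $\sigma$ and the direction of $p$ are constant. Otherwise $\sigma$ has a semicubical cusp at $t_1$.
\end{lemma}

\begin{proof}
If $\dot p(t_1)=\lambda p(t_1)$, the extremal is $(\sigma(t_1),e^{\lambda(t-t_1)}p(t_1))$ by homogeneity. Otherwise $\ddot\sigma=H_{pp}\dot p\ne0$ at $t_1$. Differentiating $p\cdot\dot\sigma=0$ gives $p\cdot\ddot\sigma=0$ and $p\cdot\sigma^{(3)}=-2H_{pp}[\dot p,\dot p]\neq0$ there. So $\ddot\sigma(t_1)$ and $\sigma^{(3)}(t_1)$ are independent.
\end{proof}

Accordingly, a moderate point whose abnormal geodesic is not constant is called a \emph{cusp point}.

\subsection{Wavefronts and accessibility sets}

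Let $\Lambda=\{(t,e^{t\vec H}(q_0,p_0)):t>0,\ p_0\ne0\}$. A \emph{Jacobi field} along an extremal issued from $q_0$ is a solution $J=(\delta q,\delta p)$ of the linearized equation with $\delta q(0)=0$. One of them is $(0,p)$. The tangent space of $\Lambda$ is spanned by $(1,\vec H)$ and the vectors $(0,J)$. Since the flow preserves $p\,\dd q$, we have $p\cdot\delta q=0$.

\begin{definition}
A time $t_1>0$ is \emph{focal} if a Jacobi field not proportional to $(0,p)$ has $\delta q(t_1)=0$. If $t_1$ is not focal, the graphs of the geodesics from $q_0$ close to $\sigma$ fill a smooth hypersurface near $(t_1,\sigma(t_1))$. This is the \emph{front}, and its conormal is $(-H,p)$. A \emph{phase} is a local defining function $\Phi(t,q)$ of the front such that $(\Phi_t,\Phi_q)$ is a positive multiple of $(-H,p)$ on it. The \emph{order} of $\sigma$ at $t_1$ is the multiplicity of $t_1$ as a zero of $\Phi(\cdot,\sigma(t_1))$.
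\end{definition}

Two phases differ by a positive smooth factor. The order is at least two exactly when $\sigma$ is abnormal.

\begin{lemma}\label{lem:ball}
Fix a chart around a point $\bar q$. There are $\tau>0$ and a function $\Psi(t,v)$ on $[0,\tau]\times\R^n$, smooth jointly with $q_0$ near $\bar q$, with the following properties. We have $\Psi_{vv}>0$ and $U(q_0)=\{\Psi(0,\cdot)\le0\}$. For $0<t\le\tau$ no geodesic from $q_0$ is focal,
\[
\Phi(t,q)=t\,\Psi\big(t,(q-q_0)/t\big)
\]
is a phase for all of them, and $A(q_0,t)=\{\Phi(t,\cdot)\le0\}$. Each zero of $\Phi(t,\cdot)$ is reached at time $t$ by exactly one geodesic. The same holds if $H$ depends smoothly on further parameters, taken near a fixed value.
\end{lemma}

\begin{proof}
The quotient $(\sigma(t)-q_0)/t$ is smooth in $t$, $q_0$ and the direction of $p(0)$, and equals $H_p(q_0,p(0))$ at $t=0$. It thus defines a smooth family of embedded spheres deforming $\partial U(\bar q)$. Choose a smooth family $\chi_{t,q_0}$ of diffeomorphisms of $\R^n$ mapping these spheres onto $\partial U(\bar q)$, equal to the identity at $(0,\bar q)$ and outside a fixed compact set. Let $\Psi_0$ be a defining function of $U(\bar q)$ with positive definite Hessian, and put $\Psi=\Psi_0\circ\chi_{t,q_0}$. Then $\Psi_{vv}>0$ for $(t,q_0)$ near $(0,\bar q)$.

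It remains to identify $A(q_0,t)$. For $0<t\le\tau$, the Maximum Principle gives $\partial\cA\subset\{\Phi=0\}\subset\cA$. Hence each of the connected sets $\{\Phi<0\}$ and $\{\Phi>0\}$ lies in $\cA$ or misses it. The first contains $(t,q_0+tv)\in\cA$ for $v\in\operatorname{int}U(q_0)$ and small $t$. The second contains inaccessible points.
\end{proof}

For this phase, differentiation gives, uniformly for bounded $v=(q-q_0)/t$,
\begin{equation}\label{eq:second}
\Phi_{tt}(t,q)=t^{-1}\Psi_{vv}(t,v)[v,v]+O(1).
\end{equation}

\begin{lemma}\label{lem:local}
Let $\sigma$ be the only minimizer to $q_1=\sigma(t_1)\neq q_0$, and suppose that $t_1$ is not focal. Then $\cA=\{\Phi\le0\}$ near $(t_1,q_1)$. For small $\varepsilon>0$ and $q$ close enough to $q_1$, $T(q)$ is the least zero of $\Phi(\cdot,q)$ in $[t_1-\varepsilon,t_1+\varepsilon]$ if there is one, and $T(q)>t_1+\varepsilon$ otherwise.
\end{lemma}

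\begin{proof}
The Maximum Principle, uniqueness, and compactness of the sphere of initial directions give $\partial\cA\subset\{\Phi=0\}\subset\cA$ near $(t_1,q_1)$. For $v\in\operatorname{int}U(q_1)$ we have $p\cdot v<H$, so $(t_1+s,q_1+sv)\in\cA\cap\{\Phi<0\}$ for small $s>0$. The side $\Phi<0$ is therefore in $\cA$. The other side misses $\cA$, since $(t_1,q_1)\in\partial\cA$. Finally $T(q)>t_1-\varepsilon$ near $q_1$ by lower semicontinuity.
\end{proof}

The next lemma is Jacobi's necessary condition. We include a proof which covers abnormal arcs.

\begin{lemma}\label{lem:jacobi}
If $\sigma$ is minimizing on $[0,t_1]$ and $0<t<t_1$, then $\sigma$ is the only minimizer to $\sigma(t)$ and $t$ is not focal.
\end{lemma}

\begin{proof}
A minimizer to $\sigma(t)$ followed by $\sigma|_{[t,t_1]}$ is a minimizer, hence a geodesic, hence $\sigma$.

Suppose that the first focal time $t_f$ is less than $t_1$, and fix a small $s>0$. For $t$ slightly less than $t_f$, Lemma \ref{lem:local} shows that $\partial A(q_0,t)$ is the time $t$ section of the front near $\sigma(t)$. The set $A(q_0,t)$ contains $A(\sigma(t_f-s),t-t_f+s)$. Let $B_t$ be the set of points which can be steered to $\sigma(t_f+s)$ in time $t_f+s-t$. By Lemma \ref{lem:ball} for the reversed system, its interior points can be steered there in less time, so they are not in $A(q_0,t)$.

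Both comparison bodies have $\sigma(t)$ on their boundary, and their curvatures stay bounded as $t\uparrow t_f$. Hence the second fundamental form of $\partial A(q_0,t)$ at $\sigma(t)$ stays bounded. This means that $\operatorname{dist}(\delta p(t),\R p(t))\le C|\delta q(t)|$ for all Jacobi fields. In the limit, $\delta q(t_f)=0$ forces $J\in\R(0,p)$, a contradiction.
\end{proof}

\section{Abnormal minimizers of arbitrary length}\label{sec:long}

\subsection{Conjugate times}

Let $(\sigma,p)$ be an abnormal extremal issued from $q_0$. At a non focal time $t$, normalize the phase by $\Phi_q(t,\sigma(t))=p(t)$ and set
\[
\kappa(t)=\Phi_{tt}(t,\sigma(t)),\qquad \eta(t)=\Phi_{tq}(t,\sigma(t)).
\]
As $\Phi=\Phi_t=0$ at this point, $\kappa$ does not depend on the choice of the phase, nor does $\eta$ modulo $p$. The number $\kappa$ is analogous to the derivative of the energy with respect to the travel time in mechanics. For regular planar arcs it corresponds to the quadratic invariant in \cite[formula (8)]{BCGW}.

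\begin{proposition}\label{prop:kappa}
If $q_0$ is moderate, then $\kappa=0$ at all non focal times. If $q_0$ is strong, then $\kappa(0^+)=+\infty$, and at each non focal time:
\begin{enumerate}
\item $\eta$ and $p$ are independent, and $\dot\kappa<0$;
\item if $\dot\sigma=0$, then $\kappa=0$ and the order is exactly three.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Normalization.} Take a normalized phase at the time considered as Cauchy datum for
\[
\Phi_t+H(q,\Phi_q)=0,
\]
and solve locally by characteristics. The solution is constant along them, because $p\cdot H_p=H$. The characteristics in its zero set are the geodesics generating the front. So the solution is a phase, and $\Phi_q(t,\sigma(t))=p(t)$ on an interval.

\emph{Computation.} Differentiating the equation once and twice in $t$ gives, along $\sigma$,
\begin{equation}\label{eq:kappa}
\kappa=-\eta\cdot\dot\sigma,\qquad
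\dot\kappa=\Phi_{ttt}+\Phi_{ttq}\cdot\dot\sigma=-H_{pp}[\eta,\eta].
\end{equation}
The map $(t,q)\mapsto(t,q,\Phi_q)$ sends the front into $\Lambda$, and $\partial_t$ is tangent to the front along $\sigma$. Therefore
\begin{equation}\label{eq:eta}
(1,0,\eta)\in T\Lambda .
\end{equation}
At a non focal time this determines $\eta$ modulo $p$. Thus $\eta\in\R p$ if and only if $(1,0,0)\in T\Lambda$, that is, $(0,\vec H)\in T\Lambda$. Since $\vec H$ solves the linearized equation, this holds exactly when $\vec H$ is a Jacobi field, which means $\dot\sigma(0)=0$.

The assertions at positive times now follow from \eqref{eq:kappa}. The limit at $0$ follows from \eqref{eq:second}, where $v\to\dot\sigma(0)\ne0$.
\end{proof}

\begin{definition}
Let $q_0$ be strong. A time $t>0$ is \emph{conjugate} along the abnormal geodesic $\sigma$ if it is focal or if $\kappa(t)=0$. The first conjugate time is denoted by $t_c\in(0,+\infty]$.
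\end{definition}

\subsection{The $2d$-case}

\begin{proposition}\label{prop:plane}
If $n=2$ and $q_0$ is strong, then $t_c$ is the first time at which $\dot\sigma$ vanishes ($+\infty$ if there is none). If $t_c$ is finite, it is not focal.
\end{proposition}

\begin{proof}
Let $t^*$ be the first zero of $\dot\sigma$. Since $\dot\sigma(0)\ne0$, there is a Jacobi field $J$ for which the constant $\dd H(J)$ equals $1$. Together with $(0,p)$ it spans the Jacobi fields.

For $t<t^*$ the kernel of $p$ is $\R\dot\sigma$. So $J=\mu\vec H+(0,\zeta)$, with $\mu(0)=0$ and $\zeta\cdot\dot\sigma=\dd H(J)=1$. In particular $\zeta\notin\R p$. The first component of the linearized equation reads $\dot\mu\,\dot\sigma=H_{pp}\zeta$, whence
\[
\dot\mu=H_{pp}[\zeta,\zeta]>0 .
\]
Thus $\mu>0$ on $(0,t^*)$, and this interval contains no focal time. Moreover $(1,\vec H)-\mu^{-1}(0,J)=(1,0,-\zeta/\mu)$, so \eqref{eq:kappa} and \eqref{eq:eta} give $\kappa=1/\mu>0$.

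If $t^*$ is finite, then $1=\dd H(J)=H_q\cdot\delta q$ at $t^*$. So $t^*$ is not focal, and $\kappa(t^*)=0$ by Proposition \ref{prop:kappa}.
\end{proof}

\subsection{Normal forms of the value function}

Let $\rho(a,b)$ be the least real root of $s^3-as-b$. The \emph{jump} of $T$ at $q$ is $\limsup_{q'\to q}T(q')-T(q)$.

\begin{theorem}\label{thm:long}
Let $q_0$ be strong and let $\sigma$ be an abnormal minimizer on $[0,t_1]$. Then $t_1\le t_c$, and the following holds.
\begin{enumerate}
\item For every $t\in(0,t_1)$, $T$ is discontinuous at $\sigma(t)$. More precisely, there are $\varepsilon>0$ and smooth functions $\theta,a$ near $\sigma(t)$, with $\theta=t$, $a=0$ and $\dd a\ne0$ at this point, such that
\[
T=\theta-\sqrt a\quad\text{where }a\ge0,\qquad T>t+\varepsilon\quad\text{where }a<0 .
\]
\end{enumerate}
Assume further that $\sigma$ is the only minimizer to $q_1=\sigma(t_1)$, that $t_1$ is not focal, and that the order at $t_1$ is three. (At a cusp the last condition follows from the second, and both are automatic if $n=2$.)
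\begin{enumerate}
\setcounter{enumi}{1}
\item There are smooth functions $\theta,a,b$ near $q_1$, with $a=b=0$ and $\dd a\wedge\dd b\ne0$ at $q_1$, such that
\[
T=\theta+\rho(a,b).
\]
The discontinuity set near $q_1$ is $\Gamma=\{(a,b)=(3r^2,2r^3),\ r>0\}$, and the jump there is $3r$. If $q_1$ is a cusp, the jump at $\sigma(t)$ is $3(t_1-t)+O((t_1-t)^2)$ as $t\uparrow t_1$.
\item Every hyperbolic geodesic $\gamma$ from $q_0$ close enough to $\sigma$ meets $\Gamma$, at a first time $t_\gamma$ close to $t_1$. It is minimizing on $[0,t]$ if and only if $t<t_\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the Malgrange preparation theorem \cite[Chapter IV]{GG}: a smooth germ with a zero of multiplicity $k$ in the variable $t$ is the product of a nonvanishing smooth germ and a monic polynomial of degree $k$ in $t$, whose coefficients are smooth in the other variables.

\emph{Interior points.} By Lemma \ref{lem:jacobi}, Lemma \ref{lem:local} applies at each $t\in(0,t_1)$. By optimality, $\Phi(t',\sigma(t))>0$ for $t'$ slightly less than $t$, so $\kappa(t)\ge0$. As $\kappa$ is strictly decreasing, it is positive on $(0,t_1)$. Hence $t_1\le t_c$.

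Near $(t,\sigma(t))$ we may therefore write $\Phi(t',q)=\nu\,\big((t'-\theta(q))^2-a(q)\big)$ with $\nu>0$. At the base point $\Phi_q=-\nu\,\dd a\ne0$, and Lemma \ref{lem:local} gives item 1.

\emph{The endpoint.} Near $(t_1,q_1)$ write
\[
\Phi=-\nu\,(s^3-a(q)s-b(q)),\qquad s=t-\theta(q),\quad \nu>0 .
\]
At the base point $\Phi_q=\nu\,\dd b$ and $\Phi_{tq}=\nu\,\dd a+\nu_t\,\dd b$. These are independent by Proposition \ref{prop:kappa}. Lemma \ref{lem:local} gives the formula for $T$.

The function $\rho$ is discontinuous exactly where the least root has multiplicity two. The cubic is then $(s+r)^2(s-2r)$ with $r>0$, and the jump is $3r$. By item 1, $\sigma(t)\in\Gamma$ for $t<t_1$ close to $t_1$, so $r=\theta(\sigma(t))-t$. At a cusp $\theta(\sigma(t))=t_1+O((t_1-t)^2)$. This proves item 2.

\emph{Neighbouring geodesics.} Fix a small $\delta>0$ and take $\gamma$ close enough to $\sigma$. Since $\Phi_t<0$ along $\gamma$, the time $t_1-\delta$ is the smaller root of the quadratic of item 1 at the point $\gamma(t_1-\delta)$. So $\gamma$ is minimizing up to $t_1-\delta$.

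Since $\kappa(t_1+\delta)<0$, we have $\Phi(t',\sigma(t_1+\delta))<0$ for some $t'$ slightly less than $t_1+\delta$. This inequality persists for $\gamma$, which is thus not minimizing up to $t_1+\delta$.

In between, $t-\theta(\gamma(t))$ is a simple root of the cubic at $\gamma(t)$, and $\gamma$ is minimizing up to $t$ exactly when it is the least root. This is an open condition, so it holds on an interval $[t_1-\delta,t_\gamma)$. At $t_\gamma$ there is a smaller root, while by continuity the cubic is nonpositive to the left of $t_\gamma-\theta(\gamma(t_\gamma))$. The smaller root is therefore double, that is, $\gamma(t_\gamma)\in\Gamma$. There is no earlier meeting, because minimizers to points of $\Gamma$ are close to $\sigma$ and of order two, hence abnormal.
\end{proof}

For $n=2$, the germ of $\Gamma$ is the incoming branch of $\sigma$. The leading term of the jump then agrees with the truncated computation in \cite{BRW}.

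\section{Time minimal synthesis in small time}\label{sec:small}

\subsection{Counting the geodesics}

\begin{proposition}\label{prop:three}
For each compact set $K\subset M$ there is $\tau>0$ such that, for all $q_0\in K$:
\begin{enumerate}
\item if $q\ne q_0$, the orders of the geodesic arcs from $q_0$ to $q$ of duration at most $\tau$ add up to at most three;
\item if a nonconstant abnormal geodesic from $q_0$ returns to $q_0$ at a time $t\in(0,\tau]$, then $\kappa(t)<0$.
\end{enumerate}
Moreover, for each cusp point $q_0$ there is $C$ such that $T(q_0,q)\le C|q-q_0|^{1/3}$ near $q_0$.
\end{proposition}

\begin{proof}
It suffices to treat $q_0$ near a fixed point $\bar q$. With the phase of Lemma \ref{lem:ball}, put
\[
d=q-q_0,\qquad v=d/t,\qquad F(t)=\Phi(t,q)=t\,\Psi(t,v).
\]
We must count the zeros of $F$ with multiplicity. They satisfy $|v|\le L$, where $L$ bounds the speeds. By \eqref{eq:second}, for each $\varepsilon>0$ and all small enough $\tau$,
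\begin{equation}\label{eq:convex}
F''(t)>0\qquad\text{if }\varepsilon\le|v|\le L,\quad t\le\tau .
\end{equation}
If $\bar q$ is not moderate, $\Psi$ does not vanish for small $t$ and $v$. Then $F$ has at most two zeros, and none if $d=0$. From now on $\bar q$ is moderate.

\emph{Normalization.} Choose coordinates $(x,y)\in\R\times\R^{n-1}$ with $H_p(\bar q,\dd x)=0$. Translate $q_0$ to the origin and embed the problem in the family
\[
H(q_0+q,p)+p_x\,(u+\ell\cdot y),\qquad (u,\ell)\in\R\times\R^{n-1}\text{ small}.
\]
By (A1) and the implicit function theorem, there is a covector $\pi_0=(1,\xi(q_0))$ near $\dd x$ such that $H_p(q_0,\pi_0)$ is parallel to the $x$-axis. Let $(\gamma,p)$ be the extremal of the family starting at $(0,\pi_0)$, and let $\pi=p/p_x$. Define $m$ and $\beta$ by
\[
\dot\gamma(0)=(m,0),\qquad \dot\pi(0)=(0,\beta).
\]
Then $m=m_0(q_0)+u$ and $\beta=\beta_0(q_0)-\ell$, with $m_0(\bar q)=0$. So we may use $(q_0,m,\beta)$ as independent parameters, in a small product neighbourhood of $(\bar q,0,\beta_0(\bar q))$. All estimates below are uniform in these parameters.

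Dividing $\Psi$ by a positive function of $t$ and the parameters, we arrange that the $x$-component of $\Psi_v(t,0)$ is $1$. Write
\[
F=f_0+f_1\cdot d+f_2,\qquad f_0(t)=t\,\Psi(t,0),\quad f_1(t)=\Psi_v(t,0).
\]

\emph{The term $f_1$.} If $m=\beta=0$, then $\gamma\equiv0$ and $\pi\equiv\pi_0$ by Lemma \ref{lem:cusp}, so $f_1\equiv\pi_0$. Hence in general
\begin{equation}\label{eq:f1}
|f_1'|+|f_1'''|\le C(|m|+|\beta|).
\end{equation}

\emph{The term $f_0$.} Put $w_0=H_{pp}(q_0,\pi_0)\dot\pi(0)$ and $Q=\dot\pi(0)\cdot w_0$. By (A1), $Q\ge c|\beta|^2$.

Suppose first that $m=0$. Then $\gamma$ is abnormal and $\ddot\gamma(0)=w_0$. Since $\gamma$ and $\dot\pi$ vanish identically when $\beta=0$,
\[
\gamma(t)=\tfrac12t^2w_0+O(t^3|\beta|),\qquad \dot\pi(t)=\dot\pi(0)+O(t|\beta|).
\]
(If $\beta_0(\bar q)\ne0$, then $|\beta|$ is bounded below, so \eqref{eq:f1} and the powers of $|\beta|$ in the remainders need no justification.) From $\pi\cdot\dot\gamma=0$ we get
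\[
\pi(t)\cdot\gamma(t)=\int_0^t\dot\pi\cdot\gamma=\tfrac16Qt^3+O(t^4|\beta|^2).
\]
The covector $\Psi_v(0,H_p)$ is a multiple of $p$, with factor $1$ at $p=\pi_0$. Differentiate this relation in the direction $\dot\pi(0)$ and pair with $w_0\in\ker\pi_0$. This gives $\Psi_{vv}(0,0)[w_0,w_0]=Q$.

At $w=\gamma(t)/t$ we have $\Psi(t,w)=0$ and $\Psi_v(t,w)=(1+O(t))\pi(t)$. Taylor's formula at $w$ yields
\[
\Psi(t,0)=-\tfrac16Qt^2+\tfrac18Qt^2+O(t^3|\beta|^2).
\]
A smooth function which is $O(t^4|\beta|^2)$ is a combination of the $t^4\beta_i\beta_j$ with smooth coefficients. Therefore, for arbitrary $m$,
\begin{equation}\label{eq:f0}
f_0(t)=m\,t\,e-\tfrac1{24}Qt^3+t^4\sum_{i,j}c_{ij}\beta_i\beta_j ,
\end{equation}
where $e$ and $c_{ij}$ are smooth in $t$ and the parameters. Since $\Psi(0,(m,0))=0$, we have $\Psi(0,0)=-m+O(m^2)$, so $e=-1+O(|m|+t)$.

\emph{The term $f_2$.} By Taylor's formula,
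\[
f_2(t)=\frac1{2t}\Psi_{vv}(0,0)[d,d]+t\,R(t,v),
\]
where $R$ lies in the ideal generated by the $tv_iv_j$ and $v_iv_jv_k$. On functions of $(t,v)$ the operator $t\,\dd/\dd t$ acts as $t\partial_t-v\cdot\partial_v$, which preserves this ideal. So for $|v|\le\varepsilon\le1$,
\begin{equation}\label{eq:f2}
f_2'=O(|d|^2t^{-2}),\qquad
f_2'''=-3t^{-4}\Psi_{vv}(0,0)[d,d]+O\big((t+\varepsilon)|d|^2t^{-4}\big).
\end{equation}

\emph{The third derivative.} Let $N(t)=|\beta|^2+|d|^2t^{-4}$. This function is nonincreasing, and $|\beta||d|\le t^2N$. For $\varepsilon,\tau$ small and $|v|\le\varepsilon$, the estimates \eqref{eq:f1}--\eqref{eq:f2} give
\[
F'=-m\big(1+O(|m|+t)\big)+O(t^2N),\qquad F'''\le-cN+C|m|,
\]
with constants independent of $\varepsilon$ and $\tau$. Fix such an $\varepsilon$.

Suppose that $F'(t_*)=0$, with $0<t_*\le\tau$ and $|d|\le\varepsilon t_*$. The first estimate gives $|m|\le C\tau^2N(t_*)$. Inserting this in the second, and taking $\tau$ small, we obtain
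\begin{equation}\label{eq:third}
F'''(t)\le-\tfrac c2N(t)\qquad\text{for }t>0,\quad |d|/\varepsilon\le t\le t_* .
\end{equation}

\emph{Case $d\ne0$.} Let $t_*$ be any zero of $F'$ in $[|d|/L,\tau]$. By \eqref{eq:convex} and \eqref{eq:third}, $F''$ has at most one zero in $[|d|/L,t_*]$, and it is simple. By Rolle's theorem $F'$ has at most two zeros there, with multiplicity. As $t_*$ is arbitrary, the same bound holds on $[|d|/L,\tau]$. So $F$ has at most three zeros, which is item 1.

\emph{Case $d=0$.} In item 2 we have $F(0)=F(t_*)=F'(t_*)=0$, where $t_*$ is the return time. If $\beta=0$, then $N=0$, so $m=0$ and the only abnormal geodesic from $q_0$ is constant. Hence $\beta\ne0$. By Rolle's theorem $F''$ vanishes in $(0,t_*)$, and \eqref{eq:third} gives $F''(t_*)<0$.

\emph{Cusp points.} Here $m=0$ and $\beta\ne0$, so $\Phi(t,q_0)\le-ct^3$ for small $t$ by \eqref{eq:f0}. As $\Phi_q=\Psi_v$ is bounded for $|q-q_0|\le t$, the set $A(q_0,t)$ contains a ball of radius $c't^3$ centred at $q_0$.
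\end{proof}

\subsection{The synthesis}

Let $\Sigma$ be the set of points $q\ne q_0$ reached by an abnormal minimizer.

\begin{theorem}\label{thm:synth}
For each compact set $K\subset M$ there is $\tau>0$ such that the following holds for all $q_0\in K$ and $0<t<\tau$.
\begin{enumerate}
\item If $q_0$ is strong, an abnormal geodesic from $q_0$ is minimizing on $[0,t]$ if and only if $t\le t_c$. If $q_0$ is a cusp point, its abnormal geodesic is minimizing on $[0,t]$.
\item Each point $q$ with $T(q)=t$ has a unique minimizer. If it is hyperbolic, $T$ is smooth near $q$. If it is abnormal and $q_0$ is strong, $T$ has the first normal form of Theorem \ref{thm:long} when $t<t_c$, and the second when $t=t_c$.
\item A hyperbolic geodesic $\gamma$ from $q_0$ is minimizing on $[0,t]$ if and only if $\gamma((0,t])$ avoids $\Sigma\cup\{q_0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\tau$ as in Lemma \ref{lem:ball} and Proposition \ref{prop:three}. For $q\ne q_0$, the function $F=\Phi(\cdot,q)$ is positive for small times, and its first zero, if any, is $T(q)$.

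\emph{Abnormal geodesics.} The condition $t\le t_c$ is necessary by Theorem \ref{thm:long}. Conversely, in both cases of item 1 we have $\kappa(t)\ge0$, so $q=\sigma(t)\ne q_0$ by Proposition \ref{prop:three}. If $\kappa(t)=0$, then $t$ is a zero of $F$ of multiplicity three, and there is no other. If $\kappa(t)>0$, it is a double zero and $F>0$ just before it. The earlier zeros then have even total multiplicity, which is at most one. In both cases $T(q)=t$.

\emph{Local form of $T$.} Uniqueness is part of Lemma \ref{lem:ball}. Smoothness at a hyperbolic endpoint follows from Lemma \ref{lem:local} and the implicit function theorem. If $t<t_c$, the abnormal arc extends as a minimizer by item 1. If $t=t_c$, its order is three. Theorem \ref{thm:long} gives item 2.

\emph{Hyperbolic geodesics.} Let $I$ be the interval of times $t\in(0,\tau)$ with $T(\gamma(t))=t$. For small $t$ and $q=\gamma(t)$ we have $|q-q_0|\ge ct$. By \eqref{eq:second}, $F$ is then convex on $[|q-q_0|/L,t]$. As $F'(t)<0$, its first zero is $t$. So $I$ contains all small times. It is open by Lemma \ref{lem:local}, so $I=(0,t_\gamma)$. By uniqueness, $\gamma(I)$ avoids $\Sigma\cup\{q_0\}$.

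Suppose that $t_\gamma<\tau$ and $q=\gamma(t_\gamma)\ne q_0$. By continuity $F\ge0$ on $(0,t_\gamma)$. Its zero $T(q)<t_\gamma$ is therefore multiple, and $q\in\Sigma$.
\end{proof}

\begin{remark}\label{rem:BRW}
Let $q_1$ be a cusp, in any dimension, and let $K$ be a compact neighbourhood of it. Every point $q_0\ne q_1$ of the incoming branch close enough to $q_1$ is strong, and the cusp is reached from it at a time $t_1<\tau$. By Proposition \ref{prop:kappa}, $t_1=t_c$. So the arc is the unique minimizer up to the cusp included, it is not minimizing beyond, and all of Theorem \ref{thm:long} applies. Also, $T$ is discontinuous at $q_0$: if $H(q_0,p)<0$, then $p\cdot q$ decreases along trajectories near $q_0$. For Riemannian data on a surface, this contains the three conclusions of \cite[Theorem 2.4]{BRW}.
\end{remark}

\section{Regularity of the time minimal value function}\label{sec:reg}

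\subsection{Classification}

We say that $T$ has \emph{exponent exactly $1/k$} at $q$ if
\[
0<\limsup_{q'\to q}\frac{|T(q')-T(q)|}{|q'-q|^{1/k}}<+\infty .
\]

\begin{theorem}\label{thm:class}
Let $q\ne q_0$ and $t_1=T(q)<+\infty$.
\begin{enumerate}
\item If all minimizers to $q$ are hyperbolic, $T$ is Lipschitz near $q$.
\item If some minimizer is abnormal, and $q_0$ or $q$ is moderate, $T$ has exponent exactly $1/3$ at $q$.
\end{enumerate}
In the remaining cases some minimizer is abnormal, and $q_0$ and $q$ are strong. If $n\ge3$, assume that $t_1$ is not conjugate along any abnormal minimizer to $q$. If $n=2$, no assumption is needed.
\begin{enumerate}
\setcounter{enumi}{2}
\item If some minimizer is hyperbolic, $T$ has exponent exactly $1/2$ at $q$.
\item If all minimizers are abnormal, $T$ is discontinuous at $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the following compactness property. If $q_j\to q$ and $T(q_j)\to t_1$, then minimizers to $q_j$ have a subsequence converging, together with their initial directions, to a minimizer to $q$.

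\emph{Hyperbolic arcs.} Let $\gamma:[0,t]\to M$ be a hyperbolic geodesic from $q_0$, and let $s>0$ be small. The phase with initial point $\gamma(t-s)$ has $\Phi_t\ne0$ at $(s,\gamma(t))$. By the implicit function theorem,
\begin{equation}\label{eq:upper}
T(q')\le t+C|q'-\gamma(t)|\qquad\text{for $q'$ near $\gamma(t)$},
\end{equation}
uniformly over compact families of such arcs.

In case 1, \eqref{eq:upper} and lower semicontinuity show that $T$ is continuous at $q$. The minimizers to points near $q$ then lie in a compact family of hyperbolic arcs. Applying \eqref{eq:upper} to them proves item 1.

\emph{Abnormal arcs.} Let $\sigma$ be an abnormal minimizer to $q$. Suppose that a short subarc $\sigma|_{[s_0,s_1]}$, seen as a geodesic from $\sigma(s_0)$, has order at least $k$ at its end. Its phase satisfies $\Phi(s_1-s_0-\varepsilon,\sigma(s_1))=O(\varepsilon^k)$ and $\Phi_q\ne0$. So a point within $O(\varepsilon^k)$ of $\sigma(s_1)$ is reached from $q_0$ at time $s_1-\varepsilon$. From this point follow the geodesic with covector $p(s_1)$, read in a chart, during the time $t_1-s_1$. We obtain $q_\varepsilon$ with
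\begin{equation}\label{eq:sharp}
|q_\varepsilon-q|\le C\varepsilon^k,\qquad T(q_\varepsilon)\le t_1-\varepsilon .
\end{equation}
This always applies with $k=2$. By Proposition \ref{prop:kappa} it applies with $k=3$ in case 2, using an initial subarc if $q_0$ is moderate and a terminal one if $q$ is. In items 2 and 3 it thus remains to prove the H\"older bound.

\emph{Case 2.} The moderate endpoint is a cusp point, since $\sigma$ is not constant. Suppose first that it is $q$. Proposition \ref{prop:three}, for the system and for the reversed system, gives $T(q,q')+T(q',q)\le C|q'-q|^{1/3}$. The triangle inequality concludes.

Suppose now that it is $q_0$. Let a geodesic from $q_0$ end near $q$ at $(q',p')$, at a time $t\le t_1+1$. For $q''$ near $q'$, the extremal ending at $(q'',p')$ at time $t$ starts within $C|q''-q'|$ of $q_0$. This is uniform, by compactness. Proposition \ref{prop:three} gives $T(q'')\le t+C'|q''-q'|^{1/3}$. Apply this to minimizers, first with $q'=q$ and then with $q''=q$.

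\emph{Cases 3 and 4.} Along each abnormal minimizer, $t_1\le t_c$ by Theorem \ref{thm:long}. Equality is excluded by assumption if $n\ge3$. If $n=2$ it is excluded by Proposition \ref{prop:plane}, since $q$ is strong. So each abnormal minimizer has a phase at $t_1$, with
\begin{equation}\label{eq:quad}
\Phi(t,q)\ge c(t-t_1)^2\qquad\text{for $t$ near }t_1 .
\end{equation}

In case 3, \eqref{eq:upper} gives $T(q')\le t_1+C|q'-q|$, so $T$ is continuous at $q$. If the H\"older bound failed, there would be $q_j\to q$ with $(t_1-T(q_j))/|q_j-q|^{1/2}\to+\infty$. We may assume that minimizers to $q_j$ converge to a minimizer $\sigma$. If $\sigma$ is hyperbolic, \eqref{eq:upper} gives $t_1\le T(q_j)+C|q_j-q|$. If it is abnormal, then $\Phi(T(q_j),q_j)=0$, and \eqref{eq:quad} gives $(t_1-T(q_j))^2\le C|q_j-q|$. Both are contradictions.

In case 4, take $v\in\operatorname{int}U(q)$ and $q_j=q-v/j$. If $T$ were continuous at $q$, a subsequence of minimizers to $q_j$ would converge to an abnormal minimizer. Its phase would satisfy $\Phi(T(q_j),q_j)=0$. But $p\cdot v<H=0$, so $\Phi(t,q_j)>\Phi(t,q)\ge0$ for $t$ near $t_1$ and large $j$. This is a contradiction.
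\end{proof}

\begin{corollary}\label{cor}
Consider only accessible points different from $q_0$.
\begin{enumerate}
\item If $n=2$, then $T$ is discontinuous at $q$ if and only if $q_0$ and $q$ are strong and all minimizers to $q$ are abnormal.
\item For any $n$, if $q_0$ is strong, the following three sets coincide: $\Sigma$, the closure of the discontinuity set of $T$, and the set of points near which $T$ is not Lipschitz. In particular, $T$ is locally Lipschitz on every open subset of $M\setminus\{q_0\}$ on which it is finite and continuous.
\end{enumerate}
\end{corollary}

\begin{proof}
Item 1 is read off from Theorem \ref{thm:class}. In item 2, the first set lies in the second by Theorem \ref{thm:long}. The second clearly lies in the third. The third lies in the first by item 1 of Theorem \ref{thm:class}.
\end{proof}

\subsection{Two case studies}

Cases 1, 2 and 4 of Theorem \ref{thm:class} occur near every cusp, by Theorem \ref{thm:synth} and Remark \ref{rem:BRW}. The first example shows that case 3 occurs. The second shows that the assumption made for $n\ge3$ cannot be removed.

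\subsubsection{A constant current on a cylinder}

On the flat cylinder $(\R/\mathbb Z)\times\R$ take $F_0=\sqrt2\,\partial_x$, $q_0=(0,0)$ and $q=(\frac12,\frac12)$. A lift $(X,\frac12)$ of $q$, with $X\in\frac12+\mathbb Z$, is accessible only if $X>0$. It is then first reached at time $\sqrt2X-\sqrt{X^2-1/4}$. The minimum $1/\sqrt2$ is attained at $X=\frac12$ by an abnormal geodesic and at $X=\frac32$ by a hyperbolic one. So the exponent at $q$ is exactly $1/2$.

\subsubsection{A rotating current in dimension three}

On $\mathbb C\times\R$ let $U(w,z)=(iw,0)+U_0$, where $U_0\subset\{z>0\}$ is a smooth strongly convex body of revolution about the $z$-axis. Every point is strong. The geodesics from $q_0=(1,0)$ are $t\mapsto(e^{it}(1+tu_w),tu_z)$ with $(u_w,u_z)\in\partial U_0$, and
\[
A(q_0,t)=(e^{it},0)+tU_0 .
\]
There are no focal times, and minimizers are unique.

First let $U_0$ be the unit ball centred at $(0,\sqrt2)$, which gives a Euclidean Zermelo problem. Take $t_1=2\sqrt3-1$ and $q=(\sqrt2e^{i(t_1-3\pi/4)},\sqrt6)$. At $q$ and $t=t_1+s$, the phase $|w-e^{it}|^2+(z-\sqrt2t)^2-t^2$ equals
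\[
(s^2-2+2\cos s)+2(\sin s-s).
\]
This is positive for $s<0$ and has a triple zero at $0$. So the only minimizer to $q$ is abnormal and joins two strong points, yet $T$ is continuous at $q$ by Theorem \ref{thm:long}. The planar criterion fails.

Next let $\psi(s)=O(s^3)$ be any smooth function which is negative for $s<0$. The function $G(s)=2\cos(s/2)+\psi(s)$ has $G>0$ and $G''<0$ on some interval $[-r,r]$. Round off the ends of $\{(w,1+s):|s|\le r,\ |w|\le G(s)\}$ from inside, to get a smooth strongly convex body of revolution $W\subset\{t>0\}$, unchanged near $s=0$. Let $U_0$ be its image under the projective map $(w,t)\mapsto(w/t,1/t)$, which preserves strong convexity. Then $(w,1)\in A(q_0,t)$ if and only if $(w-e^{it},t)\in W$.

For the points $q^\delta=(-(1+\delta)e^{i},1)$ we get $T(q^0)=1$. Moreover, for $(s,\delta)$ near $0$,
\[
q^\delta\in A(q_0,1+s)\iff \psi(s)\ge\delta\,(1+o(1)).
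\]
This gives three different behaviours.
\begin{itemize}
\item For $\psi=s^k$ with $k\ge3$ odd, $T(q^\delta)-1\sim\delta^{1/k}$ as $\delta\downarrow0$.
\item For $\psi=\operatorname{sign}(s)e^{-1/s^2}$, the point $q^0$ is interior to $A(q_0,1+s)$ for small $s>0$. So $T$ is continuous at $q^0$, but it satisfies no H\"older estimate there.
\item For $\psi=-e^{-1/s^2}$, which has the same Taylor series, $T$ is discontinuous at $q^0$.
\end{itemize}

\section{Conclusion}

Along an abnormal minimizer, the behaviour of the value function is governed by the contact between the wavefront and the time direction. From a strong initial point, the monotonicity of $\kappa$ makes this contact quadratic at interior points, and the value function jumps. At a non focal cusp the contact is cubic.

No contact of higher order occurs in small time, which yields the synthesis in every dimension. On a surface, the first conjugate point of an abnormal geodesic issued from a strong point is its first cusp, which yields the classification for all times. In dimension three, contacts of arbitrarily high order occur at conjugate endpoints between strong points. Those endpoints are not classified here beyond the cubic case of Theorem \ref{thm:long}.

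\end{document}
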